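# Which Graphical Models Have a Sketch?

Claude

*Autonomous unpublished manuscript*

**Abstract.** The graphical model sketch of Kveton et al. approximates maximum-likelihood probabilities in a Bayesian network from a stream. Its number of counters does not depend on the cardinality $M$ of the variables. We ask which undirected models have such a sketch, and we determine the space exponent of every model. Cut the graph along its clique separators, and let $w$ be the size of the largest clique inside a piece that is not itself a clique. Then one pass requires $M^w$ space, up to a logarithmic factor. In particular, a sketch exists exactly when the graph is chordal. The lower bound holds at constant additive error, for queries whose clique marginals are all bounded below by a constant. It extends to all hierarchical log-linear models. For every non-chordal graph, we also show that $p$ passes need $\Omega(M^2/p)$ bits, even if the query is known in advance and the stream is drawn i.i.d. from the model. Finally, we show that $\ell_1$ regularization makes every model sketchable.

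## 1 Introduction

A graphical model replaces one large probability table by several smaller ones. When the variables are words, web pages, or products, even the smaller tables may not fit in memory. Kveton et al. [12] solve this problem for Bayesian networks by keeping a count-min sketch [2] of each table. They approximate the maximum-likelihood estimate (MLE) $\bar P(x)$ at any point $x$ whose table entries are not too rare. The number of counters is independent of the cardinality $M$ of the variables.

Their method works because $\bar P(x)$ is a ratio of products of a few counts. Undirected models, such as cycles and grids, generally have no such formula [8]. This alone does not rule out a sketch. The MLE is still determined by the clique tables, their large entries are still easy to track, and only a rough answer at a frequent point is required. So which graphical models have a sketch, and how much space do the others need?

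We answer this question in three parts. First, we attach an integer $w$ to every model and prove that the one-pass space complexity is $M^w$, up to a logarithmic factor. The integer is zero for chordal graphs and at least two for all others. Second, we prove that non-chordal graphs remain hard with many passes over i.i.d. data from the model itself. The hardness is therefore not caused by outliers or by an adversarial order. Third, we give a small sketch of the $\ell_1$-regularized MLE of any model. The two lower bounds are the main results, and the algorithms combine known tools.

Sketching the factors of a model goes back to Matusevych et al. [15]. Related work tests a Bayesian network on a stream [16], maintains its MLE over distributed streams [22], and finds heavy hitters under a naive Bayes assumption [13]. All of these models have a closed-form MLE. The lower bound in [12] counts the possible answers, and no such count can exceed $O(\log M)$ bits in our regime (Section 4). Molina et al. [18] use a reduction from indexing to rule out small coresets for Poisson dependency networks. Their bound concerns the likelihood at arbitrary parameters with real-valued covariates, rather than a fitted probability. We know of no earlier bound that is polynomial in $M$ for our problem.

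Two earlier ideas underlie our constructions. De Loera and Onn [5, 6] showed that three-way tables with fixed two-way marginals can encode any linear program, and hence repeated doubling. Our ladder in Section 5.3 is an explicit doubling construction, designed so that its MLE can be computed. It contrasts with the stability theorem of Straszak and Vishnoi [21], which assumes small facet coefficients. Section 6 uses the Neyman–Scott effect [19], in the form that the MLE squares the odds ratio of matched pairs [1].

We write $[K]=\{1,\dots,K\}$. A *cell* is an element of $[M]^K$, and a *table* is a real function on cells. The marginal of a table $N$ on $F\subseteq[K]$ is $N_F$, and its positive and negative parts are $N^+$ and $N^-$. Standard basis vectors are $e_a$, entropy is $H$, and logarithms are natural. The model is fixed and $M\to\infty$, so hidden constants may depend on the model.

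## 2 Background

We need standard facts from three areas.

### 2.1 Frequency Sketches

A count-min sketch [2] with $\lceil e/\varepsilon\rceil\lceil\log(1/\delta)\rceil$ counters never underestimates the relative frequency of an item. For each fixed item, it overestimates by more than $\varepsilon$ with probability at most $\delta$. The deterministic Misra–Gries summary [17] with $m$ counters estimates all relative frequencies within $1/m$.

### 2.2 Undirected Models

A *model* is a family $\Gamma$ of subsets of $[K]$, called *faces*, which contains all singletons and is closed under taking subsets. Two distinct variables are *adjacent* if they form a face. A distribution *factors* if it is a product of nonnegative functions of faces. The faces of an undirected graphical model are the cliques of its graph. General families $\Gamma$ give the hierarchical log-linear models.

Let $N$ count the cells in a stream of $n$ observations, and let $\tilde P=N/n$. The *fiber* is the set of distributions $Q$ with $Q_F=\tilde P_F$ for all $F\in\Gamma$. The MLE $\bar P$ maximizes the likelihood over the closure of the set of positive distributions that factor. Equivalently, it is the unique distribution of maximum entropy in the fiber [4, 14].

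A *move* is a table whose face marginals are all zero. A table is *local* if it is a sum of functions of faces. The local tables form the orthogonal complement of the moves. Therefore every integer move $\kappa$ satisfies
$$\prod_y \bar P(y)^{\kappa^+(y)}=\prod_y \bar P(y)^{\kappa^-(y)},\tag{1}$$
because this identity holds for positive distributions that factor and is preserved by limits.

We also use an inequality of Csiszár [4]. If $R$ maximizes entropy over a closed convex set of distributions that contains $Q$, then
$$\mathrm{KL}(Q\,\|\,R)\le H(R)-H(Q).\tag{2}$$

### 2.3 Communication Problems

In *indexing*, Alice has a subset of a universe of size $m$ and Bob has an element. She sends one message, and he decides whether his element is in her set. This requires $\Omega(m)$ bits [11].

In *unique disjointness*, the players have $k$-element subsets of $[4k]$ with at most one common element, and they decide whether the sets intersect. This requires $\Omega(k)$ bits with any number of messages [20]. Both bounds allow public coins and error probability $1/3$.

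## 3 Model

Following [12], we measure the difficulty of a query $x\in[M]^K$ by
$$\Delta(x)=\min_{F\in\Gamma}\tilde P_F(x_F).$$
The query is *$\tau$-heavy* if $\Delta(x)\ge\tau$. For $\gamma\ge1$, a number $\hat P(x)$ is a *$(\gamma,\varepsilon)$-estimate* if
$$\bar P(x)/\gamma-\varepsilon\le\hat P(x)\le\gamma\bar P(x)+\varepsilon.$$
In these terms, [12] gives $(e,0)$-estimates for all streams in a Bayesian network.

Except in Section 6, the stream is arbitrary, the query arrives after the stream, and probabilities are over the coins of the algorithm. Space is the memory kept between observations. We do not restrict the computation used to answer a query.

A *split* of $V\subseteq[K]$ is a partition $(V_1,S,V_2)$ of $V$ with three properties: $V_1$ and $V_2$ are nonempty, $S$ is a face (possibly empty), and no variable of $V_1$ is adjacent to a variable of $V_2$. Starting from $[K]$, replace any set that has a split by $V_1\cup S$ and $V_2\cup S$, and record the *separator* $S$. Continue until no set has a split. The remaining sets are the *pieces*. A piece is *easy* if it is a face and *hard* otherwise. Define
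$$w=\max\{|F| : F\in\Gamma \text{ is contained in a hard piece}\},$$
and let $w=0$ if all pieces are easy.

The models with $w=0$ are the decomposable models, which among graphs are the chordal ones [9, 14]. Theorems 1 and 3 hold for any sequence of splits, so $w$ does not depend on that sequence.

## 4 Summary of Main Results

Algorithm `PieceSketch` (Section 5.1) returns an $(e^\varepsilon,0)$-estimate for any $\tau$-heavy query, with probability at least $1-\delta$. It uses $O(M^w+\varepsilon^{-1}\tau^{-1}\log(1/\delta))$ counters.

When $w>0$, every one-pass algorithm needs $\Omega(M^w)$ bits, even for constant $\tau$ and constant additive error (Section 5.3). On streams of length at most $n$, the complexity is then $\min\{n,M^w\}$ up to polylogarithmic factors. So one can do essentially no better than storing the stream or all tables of the hard pieces.

| Model | $w$ |
|---|---|
| Tree, complete graph, or any chordal graph | $0$ |
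| Grid, or cycle of length at least four | $2$ |
| Pairwise factors on any graph with a cycle | $2$ |
| Wheel with at least four rim vertices | $3$ |
| Complete graph minus two disjoint edges | $K-2$ |

The first and last rows show that deleting edges can make a model far harder to sketch.

The obstacle is not the size of the output. There are at most $\tau^{-K}$ heavy queries. At constant $\tau$ and constant additive error, all of them can be listed with their answers in $O(\log M)$ bits.

For every non-chordal graph, $p$ passes over an i.i.d. sample from the model need $\Omega(M^2/p)$ bits, even for one query fixed in advance (Section 6). When $w=2$ and $p$ is constant, this matches `PieceSketch` up to a logarithmic factor.

Algorithm `RegularizedSketch` (Section 5.2) avoids these bounds by changing the estimator. It approximates the entire $\ell_1$-regularized MLE with a number of counters that is logarithmic in $M$.

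## 5 Algorithms and Analysis

### 5.1 Algorithm `PieceSketch`

Let $\bar P^V$ be the MLE of the data restricted to $V$, under the faces contained in $V$.

> **Algorithm 1** `PieceSketch`
>
> **Stream.** Keep a count-min sketch for each easy piece and each separator. Keep the exact table of each face contained in a hard piece.
>
> **Query $x$.** Let $\hat p_F$ be the count-min estimate of $\tilde P_F(x_F)$. Return
> $$\hat P(x)=\frac{\prod_{V\text{ hard}}\bar P^V(x_V)\prod_{V\text{ easy}}\hat p_V}{\prod_{\text{separators }S}\hat p_S}.$$

**Theorem 1.** *Let $\varepsilon,\tau\in(0,1]$ and $\delta\in(0,1/2]$. With $O(M^w+\varepsilon^{-1}\tau^{-1}\log(1/\delta))$ counters, Algorithm 1 returns an $(e^\varepsilon,0)$-estimate for any fixed $\tau$-heavy query with probability at least $1-\delta$.*

*Proof.* The MLE factors across every split, so only the count-min estimates introduce error. Appendix A.1 gives the details. ∎

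For $w=0$, this is the approach of [12, 15].

### 5.2 Algorithm `RegularizedSketch`

Let $\bar P^\lambda$ maximize entropy subject to $\|Q_F-\tilde P_F\|_\infty\le\lambda$ for all $F\in\Gamma$. This is the MLE with an $\ell_1$ penalty of weight $\lambda$ on the log-potentials [7].

> **Algorithm 2** `RegularizedSketch`
>
> **Stream.** For each face $F$, keep a Misra–Gries estimate $\hat p_F$ of $\tilde P_F$ with $m$ counters.
>
> **Output.** Return the distribution $\hat P$ that maximizes entropy subject to $\|\hat P_F-\hat p_F\|_\infty\le\lambda-1/m$ for all $F$.

**Theorem 2.** *For any model, any stream, and any $m\ge2/\lambda$,*
$$\mathrm{KL}(\hat P\,\|\,\bar P^\lambda)\le\frac{2K\log M}{\lambda m}.$$

*Proof.* Let $s=2/(\lambda m)$. The face marginals of $(1-s)\bar P^\lambda+s\tilde P$ are within $\lambda-2/m$ of those of $\tilde P$, so this mixture is feasible in Algorithm 2. By concavity, $H(\hat P)\ge(1-s)H(\bar P^\lambda)$. Since $\hat P$ satisfies the constraints that define $\bar P^\lambda$, inequality (2) bounds the divergence by $sH(\bar P^\lambda)\le sK\log M$. ∎

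By Pinsker's inequality, $O(\lambda^{-1}\varepsilon^{-2}\log M)$ counters give total variation error $\varepsilon$.

### 5.3 Lower Bound

We start with the *triangle model*, which has three variables and whose maximal faces are the three pairs. We call the coordinates of a cell its *row*, *column*, and *layer*. A table is a move exactly when each layer has zero row and column sums, and the layers add up to zero.

A *rectangle* is a matrix $[a,a';b,b']=(e_a-e_{a'})(e_b-e_{b'})^{\mathsf T}$. Fix $L\ge2$. We use rows $o,0,\dots,L$ and columns $o,0,\dots,L,0',\dots,(L-1)'$. Let $G_l=[l,o;l,o]$.

For $0\le l<L$, the table below defines five rectangles and lists all of their nonzero entries outside row $o$ and column $o$. Its last line defines a nonnegative *price* matrix $\phi$, which is zero at every position not listed for any $l$.

| | $(l,l)$ | $(l,l')$ | $(l,l+1)$ | $(l+1,l)$ | $(l+1,l')$ | $(l+1,l+1)$ |
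|---|---|---|---|---|---|---|
| $R_{l1}=[l,l+1;\,l,l']$ | $1$ | $-1$ | | $-1$ | $1$ | |
| $R_{l2}=[l,o;\,l',l+1]$ | | $1$ | $-1$ | | | |
| $R_{l3}=[l,l+1;\,l+1,o]$ | | | $1$ | | | $-1$ |
| $R_{l4}=[l+1,o;\,l,l+1]$ | | | | $1$ | | $-1$ |
| $R_{l5}=[l+1,o;\,o,l']$ | | | | | $-1$ | |
| $\phi/2^{L-l-1}$ | $2$ | $1$ | $1$ | $1$ | $0$ | $1$ |

A matrix with zero row and column sums is determined by its entries outside row $o$ and column $o$. Hence
$$\sum_{j=1}^5R_{lj}=G_l-2G_{l+1},\qquad\langle\phi,R_{lj}\rangle=0,\qquad\phi(l,l)=2^{L-l}.\tag{3}$$

The *ladder* $\rho$ is the table that has $2^lR_{lj}$ in a separate layer $(l,j)$, for each $l$ and $j$. We call these $5L$ layers *rungs*. By (3), they add up to $G_0-2^LG_L$. Adding $-G_0$ in a new layer $\mathsf{in}$ and $2^LG_L$ in a new layer $\mathsf{out}$ therefore gives a move $\kappa$, with
$$\kappa(0,0,\mathsf{in})=-1,\qquad\kappa(L,L,\mathsf{out})=2^L,\qquad\|\kappa\|_1<24\cdot2^L.\tag{4}$$

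**Theorem 3.** *Let $w>0$ and fix $\gamma\ge1$. Suppose that, for every stream and every $(2^{-w}/4)$-heavy query, a one-pass algorithm returns a $(\gamma,\,2^{-w}/(15\gamma))$-estimate with probability at least $2/3$. Then it uses $\Omega(M^w)$ bits. The bound holds under either of the following restrictions:*

1. *The stream has length $O(M^w\log^2M)$.*
2. *The stream has length polynomial in $M$ and contains every cell, so that the MLE is strictly positive.*

*Proof.* Appendix A.2 has the full argument, which rests on the following observation. If the counts are $\kappa^-$, the fitted counts are $|\kappa|/2$, and so $\bar P(L,L,\mathsf{out})>1/24$. Now delete the single observation $(0,0,\mathsf{in})$. The marginals determine the total price of the table and, by (3), the total price of each rung. No price is left for the other two layers, so $\bar P(L,L,\mathsf{out})=0$. Bob can attach such a ladder to any one of $\Omega(M^w)$ observations that Alice may have inserted. ∎

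Unused values do not affect the MLE. Applying Theorem 3 to a smaller alphabet therefore gives $\Omega(n/\log^2n)$ bits for shorter streams.

## 6 Streams Drawn from the Model

The streams in Theorem 3 are adversarial. We now assume that the observations are i.i.d. from a distribution that factors, which is the setting that motivates [12]. We also reveal the query in advance and allow several passes.

A model has a *chordless cycle* if, on some set of at least three variables, its nonempty faces are exactly the vertices and edges of a cycle. Every non-chordal graphical model has one. So does every pairwise model whose graph is not a forest.

**Theorem 4.** *For every $\gamma\ge1$ there is $\varepsilon>0$ such that the following holds for any model with a chordless cycle and a suitable fixed query $x$. Suppose that a $p$-pass algorithm is run on $n\le M^2$ i.i.d. observations from a distribution $P$ that factors. Suppose also that for every such $n$ and $P$, with probability at least $0.999$ over the sample and the coins, either $x$ is not $\varepsilon$-heavy or the output is a $(\gamma,\varepsilon)$-estimate. Then the algorithm uses $\Omega(M^2/p)$ bits.*

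*Proof.* We outline the construction here and analyze it in Appendix A.3. At the top of the ladder we place $\Theta(M^2)$ sparsely sampled $2\times2$ tables. Their Neyman–Scott bias pulls the MLE away from $P$. The ladder can move only if one of $\Theta(M^2)$ switches at its bottom has received two particular observations. If this has happened, $\bar P(x)$ falls by a large constant factor. Detecting it is as hard as unique disjointness. ∎

## 7 Conclusions

Among undirected models, sketches of the kind introduced in [12] exist exactly for the decomposable ones. For any other model, the one-pass cost is set by the largest face in a hard piece. For non-chordal graphs, a quadratic cost remains with any constant number of passes over well-specified data. Regularization removes the polynomial dependence on $M$.

Our results are asymptotic, and the constant $\varepsilon$ in Theorem 4 is very small. Theorem 3 also uses the fact that the query arrives after the stream. In a wheel, a query known in advance needs only the observations with its hub value, so $O(M^2)$ counters suffice. For general models with $w\ge3$, we leave open the exact exponents for fixed queries and for multiple passes.

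## A Proofs of Main Theorems

### A.1 Proof of Theorem 1

We first recall the classical factorization [9, 14]. For a split $(V_1,S,V_2)$ of $V$, let
$$Q=\bar P^{V_1\cup S}\,\bar P^{V_2\cup S}/\tilde P_S,$$
where $0/0=0$. Both distributions in the numerator have marginal $\tilde P_S$ on $S$. So they are marginals of $Q$, and $Q$ lies in the fiber on $V$. Its entropy is $H(\bar P^{V_1\cup S})+H(\bar P^{V_2\cup S})-H(\tilde P_S)$. By submodularity, no distribution in that fiber has larger entropy. Thus $Q=\bar P^V$. By induction, the formula in Algorithm 1 equals $\bar P(x)$ when the frequencies are exact and separators are counted with multiplicity.

Let $J\ge1$ bound the number of count-min sketches. Give each of them additive error $\varepsilon\tau/J$ and failure probability $\delta/J$. With probability at least $1-\delta$, every ratio $\hat p_F/\tilde P_F(x_F)$ lies in $[1,e^{\varepsilon/J}]$. The output is then within a factor $e^\varepsilon$ of $\bar P(x)$. Each exact table has at most $M^w$ entries. ∎

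### A.2 Proof of Theorem 3

**The structure of a hard piece.** Let $C$ be a face of size $w$ in a hard piece $V$, and let $D=V\setminus C$, which is nonempty.

- The set $D$ is connected. Otherwise $C$ would be the separator of a split.
- Every $v\in C$ has a neighbor in $D$. Otherwise $(\{v\},C\setminus\{v\},D)$ would be a split.
- No set $C\cup\{d\}$ with $d\in D$ is a face, by the definition of $w$.

Let $T\subseteq C$ be minimal such that no set $T\cup\{d\}$ with $d\in D$ is a face. By the second property, $|T|\ge2$. Rename the variables so that $T$ is the disjoint union of $\{1,2\}$ and a set $U$. By minimality, there are $d_1,d_2\in D$ such that $U\cup\{1,d_1\}$ and $U\cup\{2,d_2\}$ are faces.

Identify the layers with distinct values in $[M]$. Let $(c;z)$ be the cell with values $c$ on $C$, the value $z$ on every variable of $D$, and the value $1$ outside $V$.

**The reduction.** Let $q=\lfloor M/2\rfloor$, and let $L$ be the least integer with $2^L\ge M^w\log^2M$. Alice holds $\mathcal A\subseteq[q]^C$ and streams $(c;\mathsf{in})$ for each $c\in\mathcal A$.

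Bob holds $c^*\in[q]^C$. He identifies row $0$ with the value $c_1^*$ of variable 1, and column $0$ with the value $c_2^*$ of variable 2. He assigns distinct values above $q$ to the other $O(\log M)$ rows and columns. On the cells of the form $(c;z)$, he defines
$$\kappa^*=\kappa\otimes\bigotimes_{v\in U}(e_{c_v^*}-e_M)\otimes\bigotimes_{v\in C\setminus T}e_{c_v^*},$$
and he sets $\kappa^*=0$ elsewhere.

This table is a move of $\Gamma$. If a face misses $D$, its marginal vanishes when we sum over the layer. If a face meets $D$, it omits some $v\in T$, and its marginal vanishes when we sum over $v$.

Bob streams the counts $(\kappa^*)^-$, except for the single observation $(c^*;\mathsf{in})$. His query $x$ has row $L$, column $L$, and layer $\mathsf{out}$, and agrees with $c^*$ on $C\setminus\{1,2\}$.

By (4) and $|U|\le w-2$,
$$\kappa^*(x)=2^L,\qquad\|\kappa^*\|_1<6\cdot2^{w+L},\qquad 2^L\le n\le(3+o(1))\,2^{w+L}.$$
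The tables $(\kappa^*)^+$ and $(\kappa^*)^-$ have the same face marginals, so $N_F(x_F)\ge2^L-1$ for every face $F$. Hence $x$ is $(2^{-w}/4)$-heavy for large $M$.

**The case $c^*\in\mathcal A$.** The table $N+\kappa^*/2$ equals $|\kappa^*|/2$ plus Alice's other observations. After normalization, it lies in the fiber. It is within total variation distance $1/\log^2M$ of $R=|\kappa^*|/\|\kappa^*\|_1$.

Under $R$, all variables in $D$ are equal. Given their common value, the variables in $C$ are uniform on a product set. Thus $R$ factors over a forest: take a spanning tree of $D$, and join each $v\in C$ to one neighbor in $D$. By Lemma 1,
$$\bar P(x)\ge R(x)-o(1)\ge2^{-w}/7.\tag{5}$$

**The case $c^*\notin\mathcal A$.** We construct a nonnegative local table $f$ that vanishes on the stream and has $f(x)=1$.

Since $\langle\phi,R_{lj}\rangle=0$, each rung $z$ has functions $\alpha_z,\beta_z$ with $\phi(a,b)=\alpha_z(a)+\beta_z(b)$ on the four corners of its rectangle. We can take $|\alpha_z|,|\beta_z|\le2^L$. Set $\alpha_z=\beta_z=0$ when $z$ is not a rung. Extend $\phi$ by zero to $[M]^2$, and let
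$$\Phi(y)=\phi(y_1,y_2)\,\mathbb 1\{y_v=c_v^*\text{ for all }v\in C\setminus\{1,2\}\}.$$
Let $g(y)$ count the adjacent pairs of the following two kinds:

- $d,d'\in D$ with $y_d\ne y_{d'}$;
- $v\in C$ and $d\in D$ such that $y_d$ is a rung, and $y_v$ is not a value of $v$ in the support of $\kappa^*$ on that rung.

Define
$$f(y)=\Phi(y)-\mathbb 1\{y_U=c_U^*\}\big(\alpha_{y_{d_1}}(y_1)+\beta_{y_{d_2}}(y_2)\big)+2^{L+1}g(y).$$
This table is local by the choice of $d_1$ and $d_2$, and its entries are $O(2^L)$.

If $g(y)\ge1$, then $f(y)\ge0$. If $g(y)=0$, then $y$ has one value $z$ on the connected set $D$. When $z$ is not a rung, $f(y)=\Phi(y)\ge0$. When $z$ is a rung, we use that every $v\in C$ has a neighbor in $D$. It follows that $(y_1,y_2)$ is a corner of the rectangle of $z$ and that $y_{C\setminus T}=c^*_{C\setminus T}$, so $f(y)=0$. Thus $f\ge0$ everywhere, and $f(x)=\phi(L,L)=1$.

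Every observation has $g=0$. In particular, $f$ vanishes on the observations in rungs. Each of Alice's observations has $\Phi=0$, since its values on $C$ lie in $[q]^C\setminus\{c^*\}$. Each of Bob's observations in $\mathsf{in}$ or $\mathsf{out}$ has $y_U\ne c_U^*$, or lies in row $o$ or column $o$, so it also has $\Phi=0$. Therefore
$$\bar P(x)\le\langle f,\bar P\rangle=\langle f,\tilde P\rangle=0.\tag{6}$$

**Conclusion.** A $(\gamma,2^{-w}/(15\gamma))$-estimate distinguishes (5) from (6). So the memory state after Alice's part solves indexing on $q^w$ elements. This proves the theorem under the first restriction.

For the second, the players repeat each observation $M^{K+1}$ times, and Bob then appends every cell once. The appended mass is an $O(1/M)$ fraction of the stream. So the query remains heavy, and the proof of (5) still applies. The right side of (6) becomes $O(2^LM^K)/(2^LM^{K+1})=O(1/M)$, and the estimate still distinguishes the two cases. ∎

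### A.3 Proof of Theorem 4

It suffices to treat the triangle model. Given a chordless cycle, let two consecutive variables carry the row and the column. Let all other variables of the cycle carry the layer, and hold the variables outside the cycle constant. The edge marginals force the copies of the layer to be equal throughout the fiber. This embedding therefore preserves fibers, entropy, and the MLE. It also maps distributions that factor to distributions that factor.

**The cells.** Let $q$ be the largest power of two with $q\le M/10$, and let $2^L=q^2$. Take the ladder $\rho$, and add new rows $r_1,\dots,r_q$.

For each $l\in\{0,L\}$ and $s\in[q]$, create a *block* with its own new column $h$ and its own new layers $\mathsf A,\mathsf B,\mathsf J$. For $i\in[q]$, let $\nu_{lsi}$ be the table with
$$[l,r_i;h,o]\text{ in layer }\mathsf A,\qquad[r_i,o;h,o]\text{ in layer }\mathsf B,\qquad[l,o;l,h]\text{ in layer }\mathsf J.$$
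These three rectangles add up to $G_l$.

The four nonzero cells of $\nu_{lsi}$ in row $r_i$ form the *unit* $(l,s,i)$. The other eight nonzero cells form the *frame* of the block. On the frame, $\nu_{lsi}$ does not depend on $i$ and has four entries of each sign. Units with $l=0$ are *switches*, and units with $l=L$ are *strata*. The cell $(r_i,h,\mathsf B)$ of a stratum, where $\nu_{Lsi}=+1$, is its *rare* cell. Each variable takes fewer than $M$ values when $M$ is large.

The query $x$ has row $L$, column $L$, and layer $(L-1,3)$. Note that $\rho(x)=-2^{L-1}$.

**The distributions.** Let $\eta\le10^{-3}$ be a positive constant, chosen below. Give each switch a *side*, $\mathsf A$ or $\mathsf B$. Define weights $W$ as follows, with weight zero on all other cells.

| Cell | Weight |
|---|---|
| In the support of $\rho$ on rung $(l,j)$, other than $x$ | $2^l+q$ |
| $x$ | $\eta^2(2^{L-1}+q)$ |
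| In a frame | $q$ |
| Rare cell of a stratum | $\eta$ |
| Other cell of a stratum | $1$ |
| In a switch, in the layer given by its side | $1/2$ |

This is an *unplanted* instance. In a *planted* instance, one switch instead has weight $1/4$ on each of its four cells. Let $Z$ be the total weight and $P=W/Z$. Both $Z$ and $P(x)$ are the same in all instances. For large $q$, we have $q^2\le Z\le50q^2$ and $P(x)\ge\eta^2/100$.

We check that $P$ factors. By Lemma 2, every move supported on the support of $W$ has the form
$$t\rho+\sum_{l,s,i}t_{lsi}\nu_{lsi},\qquad\sum_{s,i}t_{0si}=-t,\qquad\sum_{s,i}t_{Lsi}=q^2t,\tag{7}$$
where $t_{0si}=0$ for every switch other than the planted one. The inner product of $\log W$ with $\rho$ is $-q^2\log\eta$. With each $\nu_{Lsi}$ it is $\log\eta$, and with the table $\nu_*$ of the planted switch it is $0$.

So $\log W$ is orthogonal to every move in (7). On the support of $W$, it is therefore the restriction of a local table. Within each layer, this support is the product of a set of rows and a set of columns. Its indicator factors, and hence so does $P$.

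**Typical samples.** Let each cell $y$ arrive according to an independent Poisson process of rate $W(y)$ on $[0,1]$, and stream the arrivals in time order. Given its length $n$, the stream is i.i.d. from $P$ [10].

A stratum is *discordant* if its counts are $1$ on the two cells where $\nu_{Lsi}=-1$ and $0$ on the other two. This has probability $e^{-3-\eta}>1/60$. By Chernoff and union bounds, with probability $1-o(1)$ the sample is *typical*, in the following sense:

- The length satisfies $n=(1+o(1))Z\le M^2$.
- Uniformly over ladder and frame cells, $N(y)=(1+o(1))W(y)$.
- In every block with $l=L$, the rare cells have total count at most $2\eta q$, and at least $q/100$ strata are discordant.

Let $\bar N=n\bar P$. If $\bar N(y)>0$, then both the row and the column of $y$ were observed in the layer of $y$, so $W(y)>0$. Thus $\bar N-N$ has the form (7). In an unplanted instance, this forces $t=0$. On a typical sample, we get
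$$\bar P(x)=\tilde P(x)=(1+o(1))P(x).\tag{8}$$

**The effect of an open switch.** Call the planted switch *open* if both of its cells with $\nu_*=+1$ have been observed. We claim that a typical sample with an open switch satisfies
$$\bar P(x)\le C_0\eta^2P(x)\tag{9}$$
for an absolute constant $C_0$ and all large $q$.

Write $\bar N-N$ as in (7). Since $\bar N(x)\ge0$, we have $t\le2\eta^2$. Since $\bar N\ge0$ on the rare cells, $\sum_it_{Lsi}\ge-2\eta q$ for every $s$. Summing over $s$ gives $t\ge-2\eta$, and hence $|t|\le2\eta$.

By averaging, some block $(L,s)$ has $\sum_it_{Lsi}\le qt$, and so $|\sum_it_{Lsi}|\le2\eta q$. The rare cells of this block have total fitted count at most $4\eta q$. One of its discordant strata $i$ therefore has $v=t_{Lsi}\le400\eta$. In this stratum, the fitted counts are $v$ where $\nu_{Lsi}=+1$ and $1-v$ where $\nu_{Lsi}=-1$.

Consider the move $\zeta=\rho-\nu_*+q^2\nu_{Lsi}$, which has $\|\zeta\|_1\le32q^2$. Identity (1) holds for $\bar N$, because $\zeta$ sums to zero. It also holds for $W$, which is positive on the support of $\zeta$. Dividing the two identities gives
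$$\prod_y\big(\bar N(y)/W(y)\big)^{\zeta^-(y)}=\prod_y\big(\bar N(y)/W(y)\big)^{\zeta^+(y)},$$
where the products are over that support. We bound the factors by the type of the cell.

- The query appears on the left, with exponent $q^2/2$.
- The two cells of the switch with $\nu_*=+1$ appear on the left. Their fitted counts are at least $1-2\eta$, so their ratios are at least $1$.
- The other two cells of the switch contribute at most $(4n)^2$ on the right.
- The two cells of the stratum with fitted count $v$ contribute $(v^2/\eta)^{q^2}$ on the right.
- Every other ratio lies in $[1/2,2]$. Indeed, $|\bar N-N|$ is at most $2\eta2^l$ on rung $(l,j)$ and at most $2\eta q$ on the two frames, and $1-v\ge1/2$.

Hence
$$\big(\bar N(x)/W(x)\big)^{q^2/2}\le2^{32q^2}(4n)^2\,(v^2/\eta)^{q^2}.$$
Raising this to the power $2/q^2$ and using $v\le400\eta$ proves (9).

Now choose $\eta$ with $C_0\eta^2\le1/(2\gamma^2)$, and let $\varepsilon=\eta^2/(1000\gamma)$. On a typical sample, $\Delta(x)\ge\tilde P(x)\ge\varepsilon$. A $(\gamma,\varepsilon)$-estimate is at least $(0.9-o(1))P(x)/\gamma$ under (8), and at most $0.6P(x)/\gamma$ under (9). We say that the algorithm *accepts* if its output is below $0.75P(x)/\gamma$.

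**The reduction.** Let $m=q^2$ be the number of switches, and let $k=\lfloor m/10\rfloor$. Let $\mathcal D_0$ be the law of the arrivals in an unplanted instance with independent uniform sides. Let $\mathcal D_1$ be their law when, in addition, a uniformly chosen switch is planted.

Each switch has one of four types. It is *early* or *late* if it has exactly one arrival, before or after time $1/2$ respectively. It is *silent* if it has no arrival, and *busy* otherwise. The first three types have probabilities $e^{-1}/2$, $e^{-1}/2$, and $e^{-1}$.

Alice and Bob hold an instance of unique disjointness on $[4k]$. They proceed as follows.

1. Using public coins, they draw arrivals from $\mathcal D_0$. They select $k$ early, $k$ late, and $2k$ silent switches uniformly at random. If there are too few, which has probability $o(1)$, they stop and reject.
2. They publicly label the selected switches by $[4k]$ in a uniformly random order. They erase the $2k$ arrivals of these switches but keep the arrival times.
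3. Alice assigns the switches in her set to the $k$ vacant early times, in a uniformly random order. For each, she picks one of its four cells uniformly. Bob does the same with his set and the late times.
4. They run the algorithm, passing its memory between them. Alice knows the stream before time $1/2$, and Bob knows the rest.

If the algorithm uses $B$ bits, they exchange at most $2pB$ bits.

Suppose that the sets are disjoint. Then the numbers of switches of each type are unchanged. Given these numbers, the types are assigned to switches uniformly, by symmetry. Given the types, the arrivals of different switches are independent and have their original conditional laws. So, apart from the stopping event, the arrivals have law $\mathcal D_0$. By (8), the players accept with probability at most $0.001+o(1)$.

Suppose that the sets share one element, and regard its switch as planted. This switch has one arrival in each half, at independent uniform cells. It is therefore open with probability $2/16$. Under $\mathcal D_1$, the planted switch has exactly one arrival in each half with probability $e^{-1}/4$.

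Let $a,b,c$ be the original numbers of early, late, and silent switches. Among the other $m-1$ switches, these numbers are now $a-1,b-1,c+1$. Condition on them and on the planted switch having one arrival in each half. By the same symmetry, the protocol and $\mathcal D_1$ then have the same conditional law. So the density of the protocol with respect to $\mathcal D_1$ is a ratio of multinomial probabilities:
$$\frac{m(c+1)}{ab}\cdot\frac{(e^{-1}/2)^2}{e^{-1}\cdot(e^{-1}/4)}=\frac{m(c+1)}{ab}\le\frac{m^2}{k^2}\le101.$$

Under $\mathcal D_1$, the algorithm fails or the sample is atypical with probability at most $0.001+o(1)$. In the protocol, this probability is at most $0.101+o(1)$. By (9), the players accept with probability at least $0.125-0.101-o(1)>0.02$.

The two acceptance probabilities differ by a constant. So $O(1)$ independent repetitions solve unique disjointness, and $pB=\Omega(k)=\Omega(M^2)$. ∎

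## B Technical Lemmas

**Lemma 1.** *Let $R$ factor over a forest whose edges are faces. Suppose that the fiber contains a distribution $Q$ within total variation distance $\mu\le1/4$ of $R$. Then $\bar P$ is within total variation distance $O(\sqrt{\mu\log(M/\mu)})$ of $R$.*

*Proof.* Root the forest. For a distribution $Q'$, let $\Psi(Q')$ be the sum, over all variables, of the entropy of the variable given its parent. Roots contribute their unconditional entropies.

By the chain rule, $H(Q')\le\Psi(Q')$, with equality for $Q'=R$. Moreover, $\Psi$ is constant on the fiber. By (2),
$$\mathrm{KL}(Q\,\|\,\bar P)\le H(\bar P)-H(Q)\le\Psi(Q)-H(Q).$$
The right side is a signed sum of $O(K)$ entropies of marginals of $Q$, and it vanishes when $Q$ is replaced by $R$. Each of these entropies changes by $O(\mu\log(M/\mu))$ under that replacement [3, Theorem 17.3.3]. Pinsker's inequality and the triangle inequality finish the proof. ∎

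**Lemma 2.** *In the construction of Appendix A.3, let $\xi$ be a move supported on the union of the supports of $\rho$ and all $\nu_{lsi}$. Then $\xi=t\rho+\sum t_{lsi}\nu_{lsi}$, where $\sum_{s,i}t_{0si}=-t$ and $\sum_{s,i}t_{Lsi}=2^Lt$.*

*Proof.* Fix a unit $(l,s,i)$. The marginals of $\xi$ at $(r_i,\mathsf A)$, $(r_i,\mathsf B)$, and $(r_i,h)$ each involve exactly two cells, both in this unit. These marginals vanish, so $\xi=t_{lsi}\nu_{lsi}$ on the unit for some $t_{lsi}$.

Let $\xi'=\xi-\sum t_{lsi}\nu_{lsi}$. Each layer of $\xi'$ has zero row and column sums, and the layers add up to $-\sum t_{lsi}G_l$. In a layer $\mathsf A$ or $\mathsf B$, the table $\xi'$ is supported on one row, so it vanishes. In every other layer, it is a multiple of the rectangle of that layer. Column $h$ of the sum of layers is zero, so $\xi'$ also vanishes in every layer $\mathsf J$.

It remains to consider the rungs. Let $u_{lj}$ be the coefficient of $R_{lj}$. The positions $(l,l')$, $(l,l+1)$, $(l+1,l)$, and $(l+1,l')$ occur only at level $l$, and the sum of layers is zero there. By the table in Section 5.3, $u_{l1}=\dots=u_{l5}$. Call this common value $u_l$.

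For $0<l<L$, position $(l,l)$ gives $u_l=2u_{l-1}$. Thus $\xi'=t\rho$ with $t=u_0$. Positions $(0,0)$ and $(L,L)$ give the two stated equations. ∎
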